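# A short convergence proof for a nonmonotone adaptive trust-region method for nonlinear systems with uniformly nonsingular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Amini, Esmaeili and Kimiaei for their nonmonotone trust-region method. One estimate provides a threshold for the residual. The residual cannot stay above this threshold, and below it the residual contracts at every step. Given a bounded level set, bounded and uniformly nonsingular Jacobians and a Cauchy decrease condition, the iterates therefore converge to a zero. The convergence is q-quadratic under the original additional hypotheses: a Lipschitz Jacobian, a local error bound with constant at least one, and exactly solved subproblems. If nonsingularity is replaced by the weaker inequality displayed in the original paper, the local theorem and finite termination at every positive tolerance remain true, but an example shows that the residuals need not converge.

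**Keywords:** Nonlinear equations; Trust-region method; Nonmonotone technique; Global convergence; Quadratic convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. The problem is to solve

$$F(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

Progress is measured by $f(x):=\frac12\|F(x)\|^2$, where $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Write $F_k$, $J_k$ and $f_k$ for the values at an iterate $x_k$. Given a radius $\Delta>0$, a trust-region method takes as its trial step a feasible, possibly approximate, solution of

$$\min\ \tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta. \tag{2}$$

Zhang and Wang [12] and Fan and Pan [8] tie the radius to the residual $\|F_k\|$. Grippo, Lampariello and Lucidi [9] compare a trial value with the largest of several recent values of $f$, and Deng, Xiao and Zhou [6] carried this rule over to trust regions. The NATR algorithm of Amini, Esmaeili and Kimiaei [3] uses the largest recent residual both in the radius and in the acceptance test. Their main results are that $\|F_k\|\to0$ [3, Theorem 6] and that, under a local error bound, the convergence is q-quadratic [3, Theorem 7].

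The analysis in [3] rests on five lemmas. The central one, which is quoted from [1], says that $f_k$ has the same limit as the running maximum of its recent values. The usual proof of such a statement is the backward induction of [9] through the indices preceding each maximum. That induction is still used in recent work [10, Lemma 3.7]. For line searches, Dai [5] avoids it by combining the decrease of the maxima with a bound on the growth of the gradient between them.

**Contribution.** Our proof needs neither device, and it does not even use that the running maxima decrease or converge. It has one lemma, which says that a trial step passes the *monotone* acceptance test when either the radius or the residual is below a fixed threshold. Three consequences follow:

- The inner cycle is finite.
- The residual reaches the threshold.
- From then on every first trial step is accepted and contracts the residual.

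This proves [3, Theorem 6] from a bounded level set, bounded and uniformly nonsingular Jacobians and Cauchy decrease. The Lipschitz hypothesis of that theorem is not needed, and we also obtain a q-linear rate for the residuals and convergence of the iterates. A short calculation then gives [3, Theorem 7] under its original hypotheses.

One hypothesis needs comment. In [3] the Jacobians are assumed to be uniformly nonsingular, but the formula offered as a restatement of this is weaker. We treat both readings. Under the weaker one we prove the quadratic convergence theorem and finite termination for every positive tolerance, and we show that $\|F_k\|\to0$ can be false.

The ingredients are classical. The comparison of actual and predicted reduction is the standard trust-region estimate [4]. The use of an invertible Jacobian to bound the step, and so force its acceptance, comes from the monotone theory; see Eisenstat and Walker [7] and [11, Chapter 11]. Counting one decrease per memory length is standard for nonmonotone methods [5, 9]. The comparison with the step to the solution in Theorem 3 is taken from [3]. The simplification lies in using one threshold for both radius and residual, which removes the asymptotic analysis of the nonmonotone rule. The proofs use only elementary calculus and linear algebra.

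**Organization.** Section 2 contains the algorithm, the assumptions and the lemma. Section 3 proves the convergence theorems. Section 4 examines the weaker reading of nonsingularity, and Section 5 concludes.

## 2 Motivation and algorithmic structure

Fix an integer $N\ge0$ and memory lengths $0\le m(k)\le\min\{k,N\}$. The algorithm in [3] takes $m(k)=\min\{k,N\}$. Define

$$R_k:=\max_{0\le j\le m(k)}\|F_{k-j}\|,\qquad f_{l(k)}:=\tfrac12R_k^2,\qquad \operatorname{pred}_k(d):=f_k-\tfrac12\|F_k+J_kd\|^2 .$$

The quantity $R_k$ is written $NF_{l(k)}$ in [3]. Since $R_k\ge\|F_k\|$, the memory can only enlarge the first radius and relax the acceptance test. A step that the monotone test accepts is therefore accepted here too.

The assumptions follow [3].

**(H1)** The level set $L(x_0):=\{x: f(x)\le f(x_0)\}$ is bounded.

**(H2)** The Jacobians are bounded and uniformly nonsingular: there are constants $0<M_0\le1\le M_1$ with $\|J_k\|\le M_1$ and $\|J_k^{-1}\|\le1/M_0$ for all $k$.

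**(H3)** For some $\beta\in(0,1)$, every trial step $d$ computed at $x_k$ with radius $\Delta$ satisfies

$$\operatorname{pred}_k(d)\ge\beta\|J_k^TF_k\|\min\left\{\Delta,\frac{\|J_k^TF_k\|}{\|J_k^TJ_k\|}\right\}.$$

**(H4)** The Jacobian is Lipschitz continuous on $L(x_0)$ with constant $\gamma_L$.

The formula displayed in [3, (10)] is the following consequence of (H2).

**(H2′)** There are constants $0<M_0\le1\le M_1$ with $\|J_k\|\le M_1$ and $\|J_k^TF_k\|\ge M_0\|F_k\|$ for all $k$.

> **Algorithm 1 (NATR [3]).** Choose $x_0\in\mathbb R^n$ and $c,\mu\in(0,1)$. For $k=0,1,2,\dots$:
>
> 1. If $F_k=0$, stop.
> 2. (Inner cycle.) For $p=0,1,2,\dots$, compute a trial step $d=d_k^p$ for (2) with $\Delta=c^pR_k$, until
> $$f(x_k+d)\le f_{l(k)}-\mu\operatorname{pred}_k(d). \tag{3}$$
> 3. Denote the accepted values of $p,\Delta,d$ by $p_k,\Delta_k,d_k$, and set $x_{k+1}:=x_k+d_k$.

The version in [3] also stops when $\|F_k\|<\epsilon$ or when an iteration limit is reached. These tests only truncate the sequence, so we leave them out.

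**Remark 1.** Assume (H2′) and (H3), and let $\kappa:=\beta M_0^2/M_1^2\in(0,1)$. Substituting (H2′) into (H3) and using $M_0/M_1^2\le1$, we see that every trial step satisfies

$$\operatorname{pred}_k(d)\ge\kappa\|F_k\|\,t>0,\qquad\text{where } t:=\min\{\Delta,\|F_k\|\}. \tag{4}$$

In particular,

$$\|F_k+J_kd\|\le\|F_k\|,\qquad\text{and hence}\qquad\|J_kd\|\le2\|F_k\|. \tag{5}$$

Also, (3) gives $f_{k+1}\le f_{l(k)}$, so by induction all iterates lie in $L(x_0)$.

**Lemma 1.** *Assume (H1), (H2′) and (H3). For each $C\ge1$ there is a $\delta>0$, independent of $k$, such that every trial step with*

$$\|d\|\le C\|F_k\| \tag{6}$$

*and $\min\{\Delta,\|F_k\|\}\le\delta$ satisfies*

$$f(x_k+d)\le f_k-\mu\operatorname{pred}_k(d), \tag{7}$$

*and is therefore accepted.*

*Proof.* Put $\eta:=(1-\mu)\kappa/2<1$. Since $J$ is uniformly continuous on bounded sets, there is a $\delta>0$ such that $\|J(y)-J(x)\|\le\eta/C$ whenever $x\in L(x_0)$ and $\|y-x\|\le C\delta$.

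With $t$ as in (4), the step satisfies $\|d\|\le Ct\le C\delta$. The mean value inequality then gives $\|F(x_k+d)-F_k-J_kd\|\le\eta t$. Using (5) and $\eta t\le\|F_k\|$, we obtain

$$f(x_k+d)\le\tfrac12\big(\|F_k+J_kd\|+\eta t\big)^2\le f_k-\operatorname{pred}_k(d)+2\eta\|F_k\|t .$$

By (4), the last term is at most $(1-\mu)\operatorname{pred}_k(d)$. This proves (7), and (3) follows because $f_k\le f_{l(k)}$. □

Taking $C=1$ shows that the inner cycle is finite: it ends at the latest when $\Delta\le\min\{\delta,\|F_k\|\}$.

## 3 Convergence theory

The first theorem contains [3, Theorem 6].

**Theorem 2.** *Assume (H1)–(H3). Then Algorithm 1 either stops at a zero of $F$, or generates an infinite sequence such that, for all sufficiently large $k$,*

$$p_k=0\qquad\text{and}\qquad\|F_{k+1}\|\le(1-\mu\kappa)\|F_k\|. \tag{8}$$

*In the second case $\|F_k\|\to0$, and $\{x_k\}$ converges to a zero of $F$.*

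*The same conclusions hold with (H2′) in place of (H2), provided that all trial steps satisfy (6) with a common constant $C\ge1$.*

*Proof.* Under (H2), inequality (5) gives (6) with $C=2/M_0$. So in either case all trial steps satisfy (6). Take $\delta$ from Lemma 1, and assume that the sequence is infinite.

*i) Some iterate satisfies $\|F_k\|\le\delta$.* Suppose not. In each iteration the first radius $R_k$ then exceeds $\delta$, and by Lemma 1 a radius is reduced only if it exceeds $\delta$. Hence $\Delta_k>c\delta$, and (3) and (4) give

$$f_{k+1}\le f_{l(k)}-\sigma,\qquad\sigma:=\mu\kappa c\delta^2 .$$

Since $f_{l(k)}=f_i$ for some $i$ with $k-N\le i\le k$, induction yields $f_k\le f_0-k\sigma/(N+1)$ for all $k$. This contradicts $f\ge0$.

*ii) From that iterate on, (8) holds.* Let $\|F_k\|\le\delta$. Lemma 1 applies to the first trial step, so $p_k=0$. Its radius is $R_k\ge\|F_k\|$, so $t=\|F_k\|$, and (7) and (4) give

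$$\|F_{k+1}\|^2\le(1-2\mu\kappa)\|F_k\|^2\le(1-\mu\kappa)^2\|F_k\|^2 .$$

In particular $\|F_{k+1}\|\le\delta$, and the argument repeats.

Thus $\|F_k\|\to0$ geometrically, and $\sum_k\|d_k\|\le C\sum_k\|F_k\|<\infty$. The iterates therefore converge, and their limit is a zero of $F$. □

For the local rate, [3] adds an error bound at a solution $x_*$ of (1).

**(H5)** There is a constant $c_1\ge1$ such that $c_1\|x-x_*\|\le\|F(x)\|$ for all $x$ near $x_*$.

The next theorem is [3, Theorem 7], with an explicit constant. As in that theorem, $d_k^0$ solves the subproblem exactly. Only the weaker hypothesis (H2′) is required.

**Theorem 3.** *Assume (H1), (H2′) and (H3)–(H5). Suppose that Algorithm 1 generates an infinite sequence converging to $x_*$, and that $d_k^0$ is a minimizer of (2) with $\Delta=R_k$. Then, for all sufficiently large $k$,*

$$x_{k+1}=x_k+d_k^0\qquad\text{and}\qquad\|x_{k+1}-x_*\|\le2\gamma_L\|x_k-x_*\|^2 .$$

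*Proof.* Putting $x=x_*+sv$ in (H5) and letting $s\downarrow0$ gives $\|J(x_*)v\|\ge\|v\|$. Hence, for large $k$,

$$\|v\|\le2\|J_kv\|\qquad\text{for all }v\in\mathbb R^n. \tag{9}$$

By (5), the trial steps at these iterates satisfy (6) with $C=4$. Enlarging $C$ covers the finitely many earlier trial steps. Theorem 2 now shows that $d_k=d_k^0$ for large $k$.

Let $e_k:=x_k-x_*$, with $k$ large. By (H5), $\|e_k\|\le\|F_k\|\le R_k$, so $-e_k$ is feasible in (2). Since $f(x_*)=0<f_0$, the set $L(x_0)$ contains a ball about $x_*$, and (H4) applies on that ball. Minimality of $d_k$ and Taylor's formula give

$$\|F_k+J_kd_k\|\le\|F_k-J_ke_k\|\le\tfrac12\gamma_L\|e_k\|^2 .$$

Therefore $J_ke_{k+1}=(F_k+J_kd_k)-(F_k-J_ke_k)$ has norm at most $\gamma_L\|e_k\|^2$, and (9) completes the proof. □

**Remark 2.** The uniformity of $\delta$ also fills two gaps in [3]. The proof of Theorem 6 there needs a bound on $p_k$ along a subsequence, while the lemma it invokes shows only that each $p_k$ is finite. The proof of Theorem 7 there obtains $p_k=0$ from a fixed lower bound $\|F_k\|\ge\epsilon$, which is not available when $x_k\to x_*$.

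## 4 The role of nonsingularity

The proofs above do not depend on this section. Here we show what remains of global convergence when (H2) is read as (H2′).

**Corollary 4.** *Assume (H1), (H2′) and (H3). If Algorithm 1 generates an infinite sequence, then $\liminf_{k\to\infty}\|F_k\|=0$. Hence, for every $\epsilon>0$, the stopping test $\|F_k\|<\epsilon$ of [3] is met after finitely many iterations.*

*Proof.* Otherwise $a:=\inf_k\|F_k\|>0$, because no $F_k$ vanishes. Every trial step has $\|d\|\le R_k\le\|F_0\|$, so (6) holds with $C=\|F_0\|/a$. Theorem 2 then gives $\|F_k\|\to0$, a contradiction. □

The lower limit cannot be replaced by a limit.

**Proposition 5.** *Let $c,\mu\in(0,1)$, $N\ge1$ and $m(k)=\min\{k,N\}$. There are a continuously differentiable $F:\mathbb R^2\to\mathbb R^2$ and a run of Algorithm 1, with every trial step a minimizer of (2), such that (H1), (H2′), (H3) and (H4) hold but $\|F_{2j}\|\to2$.*

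*Proof.* Let $F(x):=(8(\varphi(x)-1),0)^T$, where $\varphi(x):=\|x\|$ for $\|x\|\ge\frac14$ and $\varphi(x):=2\|x\|^2+\frac18$ otherwise. This map is continuously differentiable. For $j\ge0$ put

$$a_j:=\frac{1+(1-\mu)2^{-j}}{16},\qquad u_{2j}:=\sqrt{a_j},\qquad u_{2j+1}:=\sqrt{a_j-a_{j+1}} .$$

Then $0<u_k<\frac12$ for all $k$, and $u_{2j}$ decreases strictly to $\frac14$. We construct a run with $\|x_k\|=1+u_k$, so that $\|F_k\|=8u_k$.

Choose $\|x_0\|=1+u_0$. Then $L(x_0)$ is the annulus $\big|\|x\|-1\big|\le u_0$. On it, $J$ has rows $8x^T/\|x\|$ and $0$. Thus $J$ is Lipschitz there, $\|J\|=8$ and $\|J^TF\|=8\|F\|$. This gives (H1), (H2′) and (H4).

Given $x_k=(1+u_k)v$ with $\|v\|=1$, take a unit vector $w\perp v$ and set

$$d_k:=-u_kv+\sqrt{2u_{k+1}+u_{k+1}^2}\;w .$$

Then $\|x_k+d_k\|=1+u_{k+1}$ and $F_k+J_kd_k=0$. Moreover $\|d_k\|<2<R_k$, because the maximum defining $R_k$ includes an even index. So $d_k$ minimizes (2) with $\Delta=R_k$, and $\operatorname{pred}_k(d_k)=f_k=32u_k^2$. Since $\|J_k^TF_k\|^2/\|J_k^TJ_k\|=2f_k$, (H3) holds with $\beta=\frac12$.

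It remains to check (3). For $k\in\{2j,2j+1\}$ we have $f_{l(k)}\ge32a_j$, so it suffices to show that

$$u_{k+1}^2+\mu u_k^2\le a_j .$$

For $k=2j$ this reads $\mu a_j\le a_{j+1}$, which holds because $16\mu a_j\le\mu(2-\mu)<1<16a_{j+1}$. For $k=2j+1$ it reads $a_{j+1}+\mu(a_j-a_{j+1})\le a_j$, which holds because $\mu<1$. Every $d_k$ is therefore accepted, and $\|F_{2j}\|=8u_{2j}\to2$. □

## 5 Concluding remarks

Under (H1)–(H3), NATR is nonmonotone for only finitely many iterations. After that it accepts every first trial step and reduces the residual by a fixed factor, and both convergence theorems of [3] follow under their respective hypotheses. Beyond (H2′), nonsingularity is used only to bound the step by the current residual. Proposition 5 shows that some such control is necessary: without it, the radius inherited from an earlier iterate allows a long step in the kernel of the Jacobian, which can undo the progress just made.
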